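# A short proof that tower PCM is doubly robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tower PCM (tPCM) tests the conditional independence of a response and each of many predictors using one regression and one estimate of the predictor distribution. Chakraborty, Zhang and Katsevich showed that it is asymptotically equivalent to an oracle test and controls Type-I error uniformly. Their proof bounds the error of the tower regression pointwise through a chi-square divergence, and then controls eleven remainder terms. We prove the same theorem with two remainder terms and no such bound. The argument rests on one identity and on the observation that the scale of the oracle statistic is dominated by the regression error. It also weakens the hypotheses: the divergence need not be bounded, and the estimated predictor distribution matters only through one conditional mean. The same tools recover the equivalence of tPCM with the projected covariance measure and holdout randomization tests.

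## 1 Introduction

### 1.1 The testing problem

Variable selection is often posed as a family of conditional independence tests (Candès et al., 2018). Write $Y$ for the response, $X$ for the predictor under examination and $Z$ for the remaining predictors. The null hypothesis is

$$H_0:\quad Y\perp\!\!\!\perp X\mid Z .$$

The tPCM test of Chakraborty, Zhang and Katsevich (2024), henceforth CZK, learns a regression $\widehat m(X,Z)$ and a predictor distribution $\widehat{\mathcal L}$ from training data. It estimates $\mathbb E[Y\mid Z]$ by integrating $\widehat m$ against $\widehat{\mathcal L}(X\mid Z)$. This *tower regression* saves refitting a model for every predictor. The main theorem of CZK, their Theorem 1, states that the resulting test is asymptotically valid under consistency and moment conditions, provided the product of the two estimation errors is small.

### 1.2 An overview of existing proofs

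**Products of residuals.** Shah and Peters (2020) analyze the generalized covariance measure by splitting a product of residuals into an oracle term, two conditionally centered terms and a product of errors. Lundborg et al. (2024) adapt this to the projected covariance measure (PCM), whose oracle variance is random and may tend to zero.

**Tower PCM.** The proof of CZK, the only one we know for their theorem, follows that scheme. Its additional difficulty is that the tower regression inherits errors from both $\widehat m$ and $\widehat{\mathcal L}$. CZK bound this compound error at each observation using a chi-square divergence, which they assume to be uniformly bounded. They then treat three remainders in the numerator of the statistic and eight in its denominator.

**Studentization.** A denominator can be handled without expansion by the triangle inequality. This device is standard; see the analysis of the variance estimator in Chernozhukov et al. (2018). Ai and Niu (2026, Theorem 1(iii)) assume that the approximation errors of the summands have a small sum and a small sum of squares. We use the same criterion, and our task is to verify it for tPCM.

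| | CZK | This paper |
|---|---|---|
| Central limit theorem and law of large numbers for the oracle | used | used |
| Pointwise bound on the tower regression error | used | not used |
| Uniform bound on the chi-square divergences | used | not needed |
| Remainder terms | 3 + 8 | 2 |

*Table 1: Ingredients of the two proofs of the main theorem.*

### 1.3 Our contributions

Let $\varepsilon$ and $\xi$ be the true residuals of $Y$ and $\widehat m(X,Z)$ given $Z$. The error of the tower regression is $b+v$, where $b$ is the error it would have if the predictor distribution were known, and $v$ is the effect of estimating that distribution. We keep these two errors apart and write the tPCM summand $R$ as

$$R=\varepsilon\xi+(b\xi+v\varepsilon)+v\,(b+\xi+v).\tag{1}$$

The middle term is conditionally centered. In the last term, the conditional second moment of $b+\xi$ is exactly the mean squared error of $\widehat m$, so the product condition applies to it directly.

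This leaves $v^2$. By assumption, $v$ is small on the scale of the oracle statistic. That scale is at most of the order of the error of $\widehat m$, because under the null all dependence of $\widehat m$ on $X$ is error. Hence the product condition covers $v^2$ as well.

*This proves the main theorem of CZK in full (Theorem 1).* It also shows that their assumptions on the whole fitted conditional distribution can be replaced by assumptions on $v$ alone. CZK conjectured a weakening of this kind. Conditions on conditional moments play a similar role for other tests in Katsevich and Ramdas (2022) and Niu et al. (2024).

### 1.4 Paper outline

Section 2 defines the tests and Section 3 states the main theorem. Section 4 treats the two companion equivalence theorems of CZK, and Section 5 concludes. The entire proof of the main theorem is in Appendices A.1 and A.2. Appendix A.3 is needed only for Section 4.

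## 2 Background: The tPCM test and the oracle test

Let $D_1=\{(X_i,Z_i,Y_i)\}_{i\le n}$ be i.i.d. from a null law $\mathcal L_n$. The estimates $\widehat m$ and $\widehat{\mathcal L}$ are computed from an independent training sample $D_2$, in which we include any algorithmic randomness. Put $m(Z)=\mathbb E[Y\mid Z]$ and $\mathcal F=\sigma(D_2,Z_1,\dots,Z_n)$. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha)$.

Vectors in $\mathbb R^n$ are multiplied entrywise, and $\|\cdot\|$ is the Euclidean norm. For random $V\ge0$, we write $U=o_p(V)$ if $\mathbb P(|U|>\eta V)\to0$ for every $\eta>0$. We write $U=O_p(V)$ if $\limsup_n\mathbb P(|U|>KV)\to0$ as $K\to\infty$.

### 2.1 Tower PCM

The tower regression and the product of residuals are

$$\widehat g_i=\int\widehat m(x,Z_i)\,\widehat{\mathcal L}(dx\mid Z_i),\qquad R_i=(Y_i-\widehat g_i)\big(\widehat m(X_i,Z_i)-\widehat g_i\big).$$

The test $\phi^{\rm tPCM}$ rejects when $T^{\rm tPCM}=t(R)>z$, where

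$$t(x)=\frac{\sum_i x_i}{\sqrt{\|x\|^2-n^{-1}(\sum_i x_i)^2}} .$$

The value of $t$ when the denominator vanishes is immaterial.

### 2.2 The oracle test

Let $g_i=\mathbb E[\widehat m(X_i,Z_i)\mid\mathcal F]$, and define

$$\varepsilon_i=Y_i-m(Z_i),\qquad \xi_i=\widehat m(X_i,Z_i)-g_i,\qquad \sigma_n^2=\operatorname{Var}(\varepsilon_1\xi_1\mid D_2),\qquad S=\sqrt n\,\sigma_n .$$

The test $\phi^{\rm oracle}$ rejects when $T^{\rm oracle}=S^{-1}\sum_i\varepsilon_i\xi_i>z$. As is implicit in CZK, we take $\sigma_n$ to be positive and the conditional moments in the assumptions to be finite. Two tests are *asymptotically equivalent* if the probability that they disagree tends to zero.

## 3 Double robustness of tower PCM

The two errors in (1) are $b_i=m(Z_i)-g_i$ and $v_i=g_i-\widehat g_i$. Both are $\mathcal F$-measurable. Define

$$w_i=\mathbb E[\varepsilon_i^2\mid\mathcal F],\qquad s_i=\mathbb E[\xi_i^2\mid\mathcal F],\qquad r_i=\mathbb E\big[(\widehat m(X_i,Z_i)-m(Z_i))^2\mid\mathcal F\big]=b_i^2+s_i .$$

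Let $\ell_i$ be the density of $\widehat{\mathcal L}(X\mid Z_i)$ with respect to $\mathcal L_n(X\mid Z_i)$. The chi-square divergence between these laws is $\chi_i^2=\mathbb E[(\ell_i(X_i)-1)^2\mid\mathcal F]$, taken to be infinite if no density exists. The total errors of $\widehat m$ and $\widehat{\mathcal L}$ are measured by

$$\rho=\Big(\sum_i r_i\Big)^{1/2},\qquad \kappa=\Big(\sum_i\chi_i^2s_i\Big)^{1/2}.$$

In this notation, the assumptions of CZK are the following, for some constants $c,c',\delta>0$.

**Bounded conditional variance:**
$$\mathbb P\big(\max_i w_i\le c\big)\to1.\tag{A1}$$

**Consistency of $\widehat{\mathcal L}$:**
$$\mathbb P\big(\max_i\chi_i^2<c'\big)\to1\quad\text{and}\quad\kappa=o_p(S).\tag{A2}$$

**Consistency of $\widehat m$:**
$$\sum_i r_is_i=o_p(S^2).\tag{A3}$$

**Product condition:**
$$\text{(a)}\ \ \kappa\rho=o_p(S)\qquad\text{or}\qquad\text{(b)}\ \ \kappa\rho=o_p(\sigma_nS).\tag{A4}$$

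**Moment condition:**
$$n\,\mathbb E\big[|\varepsilon_1\xi_1|^{2+\delta}\mid D_2\big]=o_p(S^{2+\delta}).\tag{A5}$$

*Remark 1.* CZK write the product condition as $E_{\widehat{\mathcal L},n}E_{\widehat m,n}=o_p(n^{-1/2})$, with $E_{\widehat{\mathcal L},n}=\kappa/S$. Their displayed definition $E_{\widehat m,n}=\rho/S$ gives (b). Their proof and examples use $\rho/\sqrt n$ instead, which gives (a). We allow either form.

**Theorem 1.** *Suppose a sequence of null laws satisfies (A1)–(A5). Then $T^{\rm tPCM}=T^{\rm oracle}+o_p(1)$, and $\phi^{\rm tPCM}$ is asymptotically equivalent to $\phi^{\rm oracle}$. If $\mathscr R_n$ are classes of null laws such that every sequence $\mathcal L_n\in\mathscr R_n$ satisfies the assumptions, then*

$$\sup_{\mathcal L\in\mathscr R_n}\big|\mathbb E_{\mathcal L}[\phi^{\rm tPCM}]-\alpha\big|\to0.\tag{2}$$

*These conclusions remain true if the bound on $\max_i\chi_i^2$ is deleted and $\kappa$ is replaced by $\|v\|$ in (A2) and (A4).*

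The statement up to (2) contains Theorem 1 of CZK. The last sentence strengthens it, because $\|v\|\le\kappa$ whenever the divergences are finite.

## 4 Equivalence of tPCM with PCM and HRT

### 4.1 Equivalence with vanilla PCM

Vanilla PCM (vPCM) forms $\widehat f(X,Z)=\widehat m(X,Z)-\check m(Z)$, where $\check m$ is fitted on $D_2$. It then regresses $Y$ on $Z$ and $\widehat f(X,Z)$ on $Z$, both using $D_1$. Let $u_i$ and $u_i'$ be the respective errors of these regressions at $Z_i$, meaning the true conditional mean minus the fitted value. The products of residuals are $L=(\varepsilon+u)(\xi+u')$, and the test rejects when $t(L)>z$.

**Theorem 2** (CZK, Theorem 2). *Suppose a sequence of null laws satisfies (A5) and*

$$\sum_i u_i^2s_i=o_p(S^2),\qquad\sum_i u_i'^{\,2}w_i=o_p(S^2),\qquad\|u\|\,\|u'\|=o_p(S).\tag{3}$$

*Then vPCM is asymptotically equivalent to the oracle test.*

### 4.2 Equivalence with the holdout randomization test

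Given all the data, draw $\widetilde X_i\sim\widehat{\mathcal L}(X\mid Z_i)$ independently. Let $\mathcal G=\sigma(\mathcal F,Y_1,\dots,Y_n)$. The holdout randomization test (HRT; Tansey et al., 2022) rejects when $\sum_i(Y_i-\widehat m(X_i,Z_i))^2$ is at most the conditional $\alpha$-quantile of $\sum_i(Y_i-\widehat m(\widetilde X_i,Z_i))^2$ given $\mathcal G$.

Put $\widehat\xi_i=\xi_i+v_i$, $\widetilde\xi_i=\widehat m(\widetilde X_i,Z_i)-\widehat g_i$ and $\widetilde s_i=\mathbb E[\widetilde\xi_i^2\mid\mathcal F]$. The additional assumptions are

$$\mathbb E\big[\operatorname{Var}(\widehat\xi_1^2\mid\mathcal F)+\operatorname{Var}(\widetilde\xi_1^2\mid\mathcal F)\ \big|\ D_2\big]=o_p(\sigma_n^2),\tag{H1}$$

$$\sum_i(\widetilde s_i-s_i)=o_p(S),\qquad\sum_iw_i(\widetilde s_i-s_i)=o_p(S^2),\tag{H2}$$

$$\sum_i(b_i+v_i)^2\,\widetilde s_i=o_p(S^2),\tag{H3}$$

$$n\,\mathbb E\big[|\varepsilon_1\widetilde\xi_1|^{2+\delta}\mid D_2\big]=o_p(S^{2+\delta}).\tag{H4}$$

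**Theorem 3** (CZK, Theorem 3). *Suppose a sequence of null laws satisfies (A1)–(A5) and (H1)–(H4). Then the HRT is asymptotically equivalent to the oracle test, and hence to tPCM. If (A4) holds in form (b), then (H4) can be omitted.*

*Remark 2.* Condition (H4) says that $\sigma_n^{-2-\delta}\mathbb E[|\varepsilon_1\widetilde\xi_1|^{2+\delta}\mid D_2]=o_p(n^{\delta/2})$. The proof of CZK uses this rate, although their statement displays $o_p(n^\delta)$. We added the last sentence of Theorem 3 so that it covers both their displayed conditions and the conditions their proof uses. They also assume $\|v\|^2=o_p(S)$, which turns out to follow from (A1)–(A5).

By the definition of contiguity, each equivalence in Theorems 1–3 persists under alternatives contiguous to $\mathcal L_n$.

## 5 Discussion

The chi-square divergence enters our proof of Theorem 1 only as an upper bound for $\|v\|$. The conclusion can therefore hold even when the fitted conditional law is singular with respect to the true one.

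One example is Monte Carlo integration. Like the theorem of CZK, Theorem 1 is stated for the exact integral $\widehat g_i$. Suppose this integral is replaced by an average over $B$ independent draws from $\widehat{\mathcal L}(X\mid Z_i)$. The new error vector $v^B$ satisfies

$$\mathbb E[\|v^B\|^2\mid\mathcal F]=\|v\|^2+B^{-1}\sum_i\widetilde s_i .$$

After the draws are added to $\mathcal F$, the same proof applies, provided that also $(1+\rho^2)\sum_i\widetilde s_i=o_p(BS^2)$. We make no claim for a fixed number of draws without this condition.

## Appendix A: Proofs

We use two facts throughout. First, under the null, $\varepsilon_1,\dots,\varepsilon_n,\xi_1,\dots,\xi_n$ are independent and centered given $\mathcal F$. Second, for any $W\ge0$ and any $\sigma$-algebra $\mathcal H$, the conditional Markov inequality gives $\mathbb P(W>K\,\mathbb E[W\mid\mathcal H])\le1/K$. Hence

$$W=O_p\big(\mathbb E[W\mid\mathcal H]\big).\tag{4}$$

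### A.1 Auxiliary lemmas

Both lemmas are classical, and we prove them for completeness. Call a sequence of random vectors $a\in\mathbb R^n$ *standard given* $\mathcal H=\mathcal H_n$ if its entries are independent and centered given $\mathcal H$, and

$$\tau\equiv\mathbb E[\|a\|^2\mid\mathcal H]\overset p\to1,\qquad\Lambda(\eta)\equiv\sum_i\mathbb E\big[a_i^2\mathbf 1(|a_i|>\eta)\mid\mathcal H\big]\overset p\to0\quad\text{for all }\eta>0 .$$

**Lemma 1.** *If $a$ is standard given $\mathcal H$, then*

$$\sup_x\Big|\mathbb P\Big(\sum_ia_i\le x\ \Big|\ \mathcal H\Big)-\Phi(x)\Big|\overset p\to0\qquad\text{and}\qquad\mathbb E\Big[\big|\|a\|^2-1\big|\ \Big|\ \mathcal H\Big]\overset p\to0 .$$

*Proof.* For trivial $\mathcal H$, the first claim is Lindeberg's theorem (Billingsley, 1995, Theorem 27.2). It follows that for each $\gamma>0$ there is $\eta>0$ such that $|\tau-1|\le\eta$ and $\Lambda(\eta)\le\eta$ force the supremum to be at most $\gamma$. Otherwise, counterexamples with $\eta\to0$ would contradict that theorem. Apply this statement to the conditional law of $a$.

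For the second claim, $\sum_ia_i^2\mathbf 1(|a_i|\le\eta)$ has conditional variance at most $\eta^2\tau$, and the rest of $\|a\|^2$ has conditional mean $\Lambda(\eta)$. Thus $\mathbb E[\,|\|a\|^2-\tau|\mid\mathcal H]\le\eta\sqrt\tau+2\Lambda(\eta)$. Let $n\to\infty$ and then $\eta\to0$. ∎

Under (A5), the vector $\varepsilon\xi/S$ is standard given $D_2$, because $\tau=1$ and $x^2\mathbf 1(|x|>\eta)\le\eta^{-\delta}|x|^{2+\delta}$. Therefore

$$T^{\rm oracle}\overset d\to N(0,1),\qquad\|\varepsilon\xi\|/S\overset p\to1.\tag{5}$$

Call a random vector $d\in\mathbb R^n$ *negligible* if $|\sum_id_i|+\|d\|=o_p(S)$. Sums of negligible vectors are negligible. Each of the following conditions is sufficient.

- **(N1)** Given some $\mathcal H$, the entries of $d$ are independent and centered, and $\mathbb E[\|d\|^2\mid\mathcal H]=o_p(S^2)$. Indeed, $(\sum_id_i)^2$ and $\|d\|^2$ then have the same conditional mean, so (4) applies to both.
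- **(N2)** $\sum_i|d_i|=o_p(S)$.

**Lemma 2.** *Assume (A5).*

1. *If $x-\varepsilon\xi$ is negligible, then $t(x)=T^{\rm oracle}+o_p(1)$.*
2. *If $T=T^{\rm oracle}+o_p(1)$, then the test rejecting when $T>z$ (or when $T\ge z$) is asymptotically equivalent to the oracle test, and its rejection probability tends to $\alpha$.*

*Proof.* For part 1, we have $\sum_ix_i/S=T^{\rm oracle}+o_p(1)=O_p(1)$. By (5) and the triangle inequality, $\|x\|/S\overset p\to1$. Substitute these into $t(x)=t(x/S)$.

For part 2, the tests can disagree only if $|T-T^{\rm oracle}|>\eta$ or $|T^{\rm oracle}-z|\le\eta$. Apply (5) and let $\eta\to0$. ∎

### A.2 Proof of Theorem 1

**Step 1: Removing the divergence.** If $\chi_i<\infty$, then $v_i=-\mathbb E[(\ell_i(X_i)-1)\xi_i\mid\mathcal F]$, so $v_i^2\le\chi_i^2s_i$ by Cauchy–Schwarz. This is the inequality of Chapman and Robbins (1951), which CZK also use. Thus $\|v\|\le\kappa$ with probability tending to one, and it suffices to prove the theorem with $\|v\|$ in place of $\kappa$.

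**Step 2: The regression error dominates the oracle scale.** We have $\mathbb E[\|\varepsilon\xi\|^2\mid\mathcal F]=\sum_iw_is_i$ and $s_i\le r_i$. So (5), (4) and (A1) give

$$S^2=O_p\Big(\sum_is_i\Big)=O_p(\rho^2).\tag{6}$$

Moreover, $\sum_is_i\le(n\sum_ir_is_i)^{1/2}=o_p(\sqrt n\,S)$ by Cauchy–Schwarz and (A3). Hence (6) gives $\sigma_n=S/\sqrt n=o_p(1)$, and form (b) of (A4) implies form (a). In either case,

$$\|v\|=o_p(S),\qquad\|v\|=O_p(\rho),\qquad\|v\|\,\rho=o_p(S).\tag{7}$$

**Step 3: The two remainders.** Expanding $R=(\varepsilon+b+v)(\xi+v)$ gives identity (1).

Given $\mathcal F$, the entries of $b\xi+v\varepsilon$ are independent and centered. By (A3), (A1) and (7),

$$\mathbb E\big[\|b\xi+v\varepsilon\|^2\mid\mathcal F\big]=\sum_i(b_i^2s_i+v_i^2w_i)\le\sum_ir_is_i+\|v\|^2\max_iw_i=o_p(S^2).$$

So the first remainder is negligible by (N1).

Next, $\mathbb E[\|b+\xi\|^2\mid\mathcal F]=\rho^2$. By Cauchy–Schwarz, (4) and (7),

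$$\sum_i|v_i(b_i+\xi_i+v_i)|\le\|v\|\big(\|b+\xi\|+\|v\|\big)=O_p(\|v\|\,\rho)=o_p(S).$$

So the second remainder is negligible by (N2).

Thus $R-\varepsilon\xi$ is negligible. Lemma 2 gives $T^{\rm tPCM}=T^{\rm oracle}+o_p(1)$, the equivalence of the tests, and $\mathbb E_{\mathcal L_n}[\phi^{\rm tPCM}]\to\alpha$. To obtain (2), apply this to laws $\mathcal L_n\in\mathscr R_n$ that come within $1/n$ of the supremum. ∎

### A.3 Proofs of the results in Section 4

The decompositions in this subsection are those of CZK.

**Proof of Theorem 2.** Write $L-\varepsilon\xi=u\xi+u'\varepsilon+uu'$. The vector $u$ is $\mathcal G$-measurable, and given $\mathcal G$ the $\xi_i$ are independent and centered with variances $s_i$. So $u\xi$ is negligible by (3) and (N1). The same argument, conditioning on $\sigma(\mathcal F,X_1,\dots,X_n)$, applies to $u'\varepsilon$. Finally, $uu'$ is negligible by Cauchy–Schwarz, (3) and (N2). Apply Lemma 2. ∎

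**Proof of Theorem 3.** Put $a=\varepsilon\xi/S$ and $\widetilde a=\varepsilon\widetilde\xi/S$.

*Step 1: The resampled oracle.* A vector that is standard given $\mathcal H$ is also standard given any $\mathcal H'\supseteq\mathcal H$ under which its entries remain independent and centered. Indeed, Lemma 1 and (4) show that the conditional mean given $\mathcal H'$ of the distance from its squared norm to $1$ tends to zero in probability. By (4), so do its sums $\Lambda(\eta)$ computed given $\mathcal H'$.

It follows that $a$ is standard given $\mathcal F$. By (H2),

$$\mathbb E[\|\widetilde a\|^2\mid\mathcal F]=\mathbb E[\|a\|^2\mid\mathcal F]+o_p(1)\overset p\to1.\tag{8}$$

By (H4) and (4),

$$\sum_i\mathbb E\big[\widetilde a_i^2\mathbf 1(|\widetilde a_i|>\eta)\mid\mathcal F\big]\overset p\to0\quad\text{for all }\eta>0.\tag{9}$$

So $\widetilde a$ is standard given $\mathcal F$, and therefore also given $\mathcal G$.

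*Step 2: The statistic and its cutoff.* Let $y_i=Y_i-\widehat g_i=\varepsilon_i+b_i+v_i$, and define

$$H(x)=S^{-1}\sum_i\Big\{y_ix_i-\tfrac12(x_i^2-\widetilde s_i)\Big\}.$$

Then $\|y-x\|^2=\sum_i(y_i^2+\widetilde s_i)-2S\,H(x)$, where the sum and $S$ are $\mathcal G$-measurable. Hence the HRT rejects exactly when $H(\widehat\xi)\ge q$, for a conditional $(1-\alpha)$-quantile $q$ of $H(\widetilde\xi)$ given $\mathcal G$. We have

$$S\,H(\widehat\xi)=\sum_iR_i-\tfrac12\sum_i(\widehat\xi_i^2-s_i-v_i^2)-\tfrac12\|v\|^2+\tfrac12\sum_i(\widetilde s_i-s_i),$$

$$S\,H(\widetilde\xi)=\sum_i\varepsilon_i\widetilde\xi_i-\tfrac12\sum_i(\widetilde\xi_i^2-\widetilde s_i)+\sum_i(b_i+v_i)\widetilde\xi_i .$$

In each line, the second sum is $o_p(S)$ by (H1) and (N1), conditioning on $D_2$. The last two terms of the first line are $o_p(S)$ by (7) and (H2). The last term of the second line is $o_p(S)$ by (H3) and (N1), conditioning on $\mathcal F$. Since $R-\varepsilon\xi$ is negligible,

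$$H(\widehat\xi)=T^{\rm oracle}+o_p(1),\qquad H(\widetilde\xi)=\sum_i\widetilde a_i+o_p(1).$$

The conditional probability that an $o_p(1)$ term exceeds a fixed $\eta$ in absolute value tends to zero in mean. Step 1 and Lemma 1 therefore give $\mathbb P(H(\widetilde\xi)\le x\mid\mathcal G)\overset p\to\Phi(x)$ for each real $x$. Taking $x=z\pm\eta$ shows that $q\overset p\to z$. Now apply Lemma 2 with $T=H(\widehat\xi)-q+z$.

*Step 3: Omitting (H4) under form (b) of (A4).* We used (H4) only for (9), so it suffices to derive (9) without it. Form (b) and (6) give $\kappa=o_p(\sigma_n)$. Fix $\eta>0$ and set

$$N(x)=\Big(\sum_i\mathbb E[\min(x_i^2,\eta^2)\mid\mathcal F]\Big)^{1/2}.$$

Since $a$ is standard given $\mathcal F$, we have $N(a)\overset p\to1$.

Replacing each $X_i$ by $\widetilde X_i$ turns $a$ into $a'=\widetilde a-v\varepsilon/S$. Change measure by $\ell_i$, and use Cauchy–Schwarz together with $\min(a_i^2,\eta^2)\le\eta|a_i|$. With probability tending to one, this gives

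$$|N(a')^2-N(a)^2|\le\frac\eta S\sum_i\chi_i\sqrt{w_is_i}\le\eta\sqrt c\,\frac{\kappa}{\sigma_n}=o_p(1).$$

The map $x\mapsto\min(|x|,\eta)$ is 1-Lipschitz, so Minkowski's inequality gives

$$|N(\widetilde a)-N(a')|\le S^{-1}\Big(\sum_iv_i^2w_i\Big)^{1/2}=o_p(1).$$

Thus $N(\widetilde a)^2\overset p\to1$. Subtracting this from (8) yields $\sum_i\mathbb E[(\widetilde a_i^2-\eta^2)_+\mid\mathcal F]\overset p\to0$. Since $x^2\mathbf 1(|x|>2\eta)\le\frac43(x^2-\eta^2)_+$ and $\eta$ is arbitrary, (9) follows. ∎
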